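\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{step}{Step}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Cs}{C^{m,\alpha}_{\sigma,\Gamma_0}}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[A short proof of controllability for ideal MHD duct flows]{A short proof of the Rissel--Wang controllability theorem for ideal magnetohydrodynamic duct flows}
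\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rissel and Wang proved that ideal incompressible magnetohydrodynamics in a rectangle, controlled through both vertical walls, is globally exactly controllable if the gradient of a harmonic corrector is admitted in the induction equation. We give a short, self-contained proof for divergence-free data of class $C^{m,\alpha}$, $m\geq2$, that are tangent to the horizontal walls. The duct is viewed as a window sliding along an unforced flow in a periodic channel. The initial state of this flow outside the duct is selected by a Neumann series within a single application of Schauder's fixed point theorem. Neither weighted spaces nor the controllability of the Euler equations are used. The resulting corrector is linear in space, and it vanishes when the initial and final magnetic fluxes agree.
\end{abstract}

\maketitle

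\section*{Introduction}

Coron \cite{Coron} and Glass \cite{Glass} used the return method to prove global exact boundary controllability for perfect fluids in two and three dimensions. The first result of this kind for ideal magnetohydrodynamics (MHD) is due to Rissel and Wang \cite{RW}. It concerns a rectangular duct and allows a pressure-like term in the induction equation. The purpose of this note is to obtain their theorem by a much shorter argument.

Fix $L,W>0$ and put $\Omega:=(0,L)\times(0,W)$. We write $\Gamma$ for the boundary of $\Omega$, $\bn$ for the outward unit normal, and $\Gamma_0:=\{0,L\}\times(0,W)$ for the controlled walls. Given the permeability $\mu>0$ and a time $T>0$, one seeks a velocity $\bu$, a magnetic field $\bH$, a total pressure $p$ and a corrector $q$ such that
\begin{equation}\label{eq:MHD}
\begin{cases}
\partial_t\bu+(\bu\cdot\nabla)\bu-\mu(\bH\cdot\nabla)\bH+\nabla p=\mathbf 0 & \text{in }\Omega\times(0,T),\\
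\partial_t\bH+(\bu\cdot\nabla)\bH-(\bH\cdot\nabla)\bu+\nabla q=\mathbf 0 & \text{in }\Omega\times(0,T),\\
\dv\bu=\dv\bH=0 & \text{in }\Omega\times(0,T),\\
\bu\cdot\bn=\bH\cdot\bn=0 & \text{on }(\Gamma\setminus\Gamma_0)\times(0,T),\\
(\bu,\bH)(\cdot,0)=(\bu_0,\bH_0) & \text{in }\Omega,\\
(\bu,\bH)(\cdot,T)=(\bu_T,\bH_T) & \text{in }\Omega.
\end{cases}
\end{equation}
No condition is imposed on $\Gamma_0$, where the controls are read off as traces of the solution. Ideal MHD proper is the case $\nabla q=\mathbf 0$. In general, the corrector solves
\begin{equation}\label{eq:q}
\begin{cases}
\Delta q=0 & \text{in }\Omega,\\
\partial_{\bn}q=-n_1\,(\partial_tH_1+\bu\cdot\nabla H_1-\bH\cdot\nabla u_1) & \text{on }\Gamma_0,\\
\partial_{\bn}q=0 & \text{on }\Gamma\setminus\Gamma_0.
\end{cases}
\end{equation}
In terms of the Els\"asser variables $\bz^\pm:=\bu\pm\sqrt\mu\,\bH$ and $p^\pm:=p\pm\sqrt\mu\,q$, problem \eqref{eq:MHD} is equivalent to
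\begin{equation}\label{eq:Els}
\begin{cases}
\partial_t\bz^\pm+(\bz^\mp\cdot\nabla)\bz^\pm+\nabla p^\pm=\mathbf 0,\quad \dv\bz^\pm=0 & \text{in }\Omega\times(0,T),\\
\bz^\pm\cdot\bn=0 & \text{on }(\Gamma\setminus\Gamma_0)\times(0,T),\\
\bz^\pm(\cdot,0)=\bz_0^\pm,\quad \bz^\pm(\cdot,T)=\bz_T^\pm & \text{in }\Omega.
\end{cases}
\end{equation}

\section{Main results and outline}

Throughout, an integer $m\geq2$ and an exponent $\alpha\in(0,1)$ are fixed. We denote the norm of $C^{k,\alpha}$ by $\|\cdot\|_{k,\alpha}$ and the supremum norm by $\|\cdot\|_\infty$, for scalar and vector functions alike. Further, $\be_1:=(1,0)$, $\nabla^\perp\psi:=(\partial_2\psi,-\partial_1\psi)$ and $\curl\bv:=\partial_1v_2-\partial_2v_1$. The data and the solutions belong to the spaces
\begin{align*}
\Cs&:=\{\bv\in C^{m,\alpha}(\overline\Omega;\R^2)\mid \dv\bv=0\text{ in }\Omega,\ \bv\cdot\bn=0\text{ on }\Gamma\setminus\Gamma_0\},\\
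Y^k_\tau(D)&:=C^0([0,\tau];C^k(D))\cap L^\infty([0,\tau];C^{k,\alpha}(D)),
\end{align*}
where, as in \cite{RW}, $L^\infty$ stands for a bound that is uniform in time. For $\bv\in\Cs$ we set $\mean{\bv}:=(LW)^{-1}\int_\Omega v_1\,d\bx$, so that $W\mean{\bv}$ is the flux of $\bv$ through the duct.

\begin{theorem}\label{thm:Els}
For every $T>0$ and all $\bz_0^\pm,\bz_T^\pm\in\Cs$, problem \eqref{eq:Els} has a solution with $\bz^\pm\in Y^m_T(\overline\Omega)$ and $p^\pm\in L^\infty([0,T];C^1(\overline\Omega))$.
\end{theorem}

\begin{theorem}\label{thm:MHD}
For every $T>0$ and all $\bu_0,\bH_0,\bu_T,\bH_T\in\Cs$, problem \eqref{eq:MHD} has a solution with $\bu,\bH\in Y^m_T(\overline\Omega)$, $p\in L^\infty([0,T];C^1(\overline\Omega))$ and
\begin{equation}\label{eq:qformula}
q(\bx,t)=\big(\mean{\bH_0}-\mean{\bH_T}\big)\,\lambda'(t)\,x_1
\end{equation}
for some $\lambda\in C^\infty([0,T])$. This function satisfies \eqref{eq:q} at every time $t\in[0,T]$.
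\end{theorem}

\begin{remark}
These statements contain Theorems 1.1 and 1.2 of \cite{RW}. There one assumes $m\geq3$, continuity in time is obtained in $C^{1,\alpha}(\overline\Omega)\supseteq C^m(\overline\Omega)$, the pressures are distributions, and $q$ is an unspecified solution of \eqref{eq:q}.
\end{remark}

\begin{remark}
If $\nabla q=\mathbf 0$, then $\partial_tH_1=\partial_2(u_1H_2-u_2H_1)$, so $\mean{\bH}$ is conserved. This obstruction was found by Kukavica, Novack and Vicol \cite{KNV}, who asked whether it is the only one; see \cite[(1.6)]{KNV}. By \eqref{eq:qformula}, the answer is yes for data in $\Cs$. Their question is phrased in Sobolev spaces, which we do not treat.
\end{remark}

\subsection{Related literature and idea of the proof}

Rissel and Wang take the curl of \eqref{eq:Els} and perturb a uniform flow that flushes the duct. They cancel the effect of the coupling terms by modifying the initial vorticities outside $\Omega$. Their iteration uses three auxiliary domains, a time-weighted space, and contraction estimates in H\"older norms for compositions with two different flows. Large data are then reached by scaling and time reversal.

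A second proof, for data in $H^r$ with $r\geq3$, is given in \cite{KNV}. It builds a local existence theory in a periodic channel and proceeds in three stages. The magnetic flux is removed by a uniform force, the magnetic field is truncated and expelled, and Coron's theorem is invoked for the remaining Euler flow. No force is needed if $\mean{\bH_0}=\mean{\bH_T}=0$. Other geometries are studied, under extension hypotheses on the data, by Rissel \cite{Rissel} and by Kukavica and O\.za\'nski \cite{KO}. These works also end with a control problem for the Euler equations.

Our proof rests on two observations.
\begin{itemize}
\item By Galilean invariance, the duct may slide along a periodic channel at any speed. It therefore suffices to find an unforced flow on a short interval $[0,\eps]$ that has the initial state in $\Omega$ at time $0$ and the final state in a distant copy $\Omega'$ of $\Omega$ at time $\eps$.
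\item Once the coefficients are frozen, vorticity cannot travel from $\Omega$ to $\Omega'$ in a short time. The two regions interact only through a harmonic function of size $O(\eps)$, so a Neumann series meets both conditions.
\end{itemize}
The rest is the classical existence proof for planar ideal flows by Schauder's theorem, as in Kato \cite{Kato}. In particular, we need no weight, no contraction estimate for the nonlinear problem, no scaling, and no earlier controllability or well-posedness theorem for fluids.

Several ingredients are borrowed. The curled Els\"asser system, and the adjustment of the data outside $\Omega$ within the iteration, are taken from \cite{RW}. The periodic channel, the extension by stream functions, and the equality of the two pressures in that channel are taken from \cite{KNV}. The accelerated frame is a classical device, used for instance in \cite[Lemma~2.2]{LTW} for viscous MHD, and it produces the uniform return method flow of \cite{RW}. Choosing an extension of the initial state by a Neumann series goes back to Russell's work on the wave equation \cite{Russell}. There the small factor comes from local energy decay, whereas here it comes from Lemma~\ref{lem:key}.

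Section~\ref{sec:prep} collects standard tools. Section~\ref{sec:main} deduces both theorems from a proposition on the periodic channel, which is proved in Section~\ref{sec:prop}.

\section{Preparations and notation}\label{sec:prep}

Let $\Sigma:=\R\times[0,W]$ and $\Omega':=\Omega+5L\be_1$. Except for pressures, all scalar and vector fields on $\Sigma$ are $10L$-periodic in $x_1$, and function spaces on $\Sigma$ are understood accordingly. Fix a smooth periodic function $\chi_0=\chi_0(x_1)$ that equals $1$ on $[0,L]$ and vanishes near $[2L,9L]$, and put $\chi_1:=\chi_0(\cdot-5L)$. Then $\chi_0=1$ in $\Omega$, $\chi_1=1$ in $\Omega'$, and $\chi_0\chi_1=0$. Stream functions are taken in the Banach space
\[
E:=\{\psi\in C^{m+1,\alpha}(\Sigma)\mid\psi=0\text{ on }\partial\Sigma\},\qquad\|\psi\|_E:=\|\psi\|_{m+1,\alpha}.
\]
Constants denoted by $C$ depend only on $m,\alpha,L,W$ and $\chi_0$.

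We use the following textbook facts.
\begin{itemize}
\item[(F1)] For $k\geq0$ and $\beta\in(0,1)$, the Laplacian is an isomorphism from $\{\psi\in C^{k+2,\beta}(\Sigma)\mid\psi=0\text{ on }\partial\Sigma\}$ onto $C^{k,\beta}(\Sigma)$. We write $\Delta^{-1}$ for its inverse. See \cite[Theorems 6.14 and 6.19]{GT}, which apply since the periodic channel is conformally an annulus.
\item[(F2)] If $\psi\in C^2(\Sigma)$ vanishes on $\partial\Sigma$, then $|\psi|\leq\frac12x_2(W-x_2)\|\Delta\psi\|_\infty$ by the maximum principle.
\item[(F3)] Closed balls of $C^{k,\alpha}(\Sigma)$ are compact in $C^{k,\alpha/2}(\Sigma)$ by the Arzel\`a--Ascoli theorem. Hence, on such a ball, the identity is uniformly continuous from $\|\cdot\|_\infty$ to $\|\cdot\|_{k,\alpha/2}$.
\end{itemize}

\begin{lemma}\label{lem:ext}
For each $\bv\in\Cs$ there is $\Psi\in E$ with $\bv=\mean{\bv}\be_1+\nabla^\perp\Psi$ in $\overline\Omega$.
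\end{lemma}

\begin{proof}
Since $\Omega$ is convex, $\bv-\mean{\bv}\be_1=\nabla^\perp\Psi$ for some $\Psi\in C^{m+1,\alpha}(\overline\Omega)$. On each horizontal wall $\partial_1\Psi=-v_2=0$, so $\Psi$ is constant there. The two constants agree because $\int_\Omega\partial_2\Psi\,d\bx=0$, and we normalize them to zero. For $-L\leq x_1<0$ set
\[
\Psi(x_1,x_2):=\sum_{i=1}^{m+2}a_i\Psi(-x_1/i,x_2),
\]
where the $a_i$ solve the Vandermonde system $\sum_ia_i(-1/i)^k=1$, $0\leq k\leq m+1$. Reflect in the same way at $x_1=L$. The result lies in $C^{m+1,\alpha}([-L,2L]\times[0,W])$ and vanishes for $x_2\in\{0,W\}$. Multiply it by $\chi_0$, extend by zero up to $x_1=9L$, and continue periodically.
\end{proof}

Next, let $\eps>0$ and let $\bb\in Y^m_\eps(\Sigma)$ be a vector field with
\begin{equation}\label{eq:delta}
b_2=0\text{ on }\partial\Sigma,\qquad\delta:=\eps\sup_t\|\bb(\cdot,t)\|_{m,\alpha}\leq1.
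\end{equation}
Its flow is defined by $\partial_t\bX_{s,t}(\bx)=\bb(\bX_{s,t}(\bx),t)$ and $\bX_{s,s}(\bx)=\bx$. Each $\bX_{s,t}$ is a $C^m$ diffeomorphism of $\Sigma$ that commutes with the period shift and has inverse $\bX_{t,s}$. The flow is $C^1$ jointly in $(\bx,s,t)$.

\begin{lemma}\label{lem:flow}
Assume \eqref{eq:delta}. For all $s,t\in[0,\eps]$, $\bx\in\Sigma$ and $f\in C^{m-1,\alpha}(\Sigma)$,
\[
|\bX_{s,t}(\bx)-\bx|\leq\delta,\qquad\|f\circ\bX_{s,t}\|_{m-1,\alpha}\leq C\|f\|_{m-1,\alpha}.
\]
\end{lemma}

\begin{proof}
The first bound is immediate. A spatial derivative $V$ of $\bX_{s,t}$ of order $k\in\{1,\dots,m\}$ satisfies $|V|\leq1$ at $t=s$ and solves
\[
\partial_tV=D\bb(\bX_{s,t},t)\,V+P.
\]
Here $P=0$ if $k=1$. Otherwise, each term of $P$ is the product of one derivative of $\bb$ of order at most $k$ with derivatives of $\bX_{s,t}$ of orders between $1$ and $k-1$. Since $\delta\leq1$, Gr\"onwall's inequality and induction on $k$ give $|V|\leq C$. Thus $\bX_{s,t}$ and its derivatives up to order $m-1$ are Lipschitz with constant $C$, and the chain rule yields the second bound.
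\end{proof}

Given also $g\in Y^{m-1}_\eps(\Sigma)$ and $\psi_{\rm in}\in E$, define
\begin{equation}\label{eq:duhamel}
\psi(\cdot,t):=\Delta^{-1}\Big[(\Delta\psi_{\rm in})\circ\bX_{t,0}+\int_0^tg(\bX_{t,s}(\cdot),s)\,ds\Big].
\end{equation}
As $m\geq2$, the bracket is $C^1$ in $(\bx,t)$. Differentiating it along the flow shows that
\begin{equation}\label{eq:linear}
(\partial_t+\bb\cdot\nabla)\Delta\psi=g,\qquad\psi(\cdot,0)=\psi_{\rm in}.
\end{equation}
By (F1) and Lemma~\ref{lem:flow}, we have $\psi(\cdot,t)\in E$ and
\begin{equation}\label{eq:linbound}
\sup_t\|\psi(\cdot,t)\|_E\leq C\Big(\|\psi_{\rm in}\|_E+\eps\sup_t\|g(\cdot,t)\|_{m-1,\alpha}\Big).
\end{equation}

\section{Proofs of the main results}\label{sec:main}

Both theorems follow from the next statement, whose proof is deferred to Section~\ref{sec:prop}.

\begin{proposition}\label{prop}
Let $c^\pm\in\R$ and $\Psi_0^\pm,\Psi_1^\pm\in E$. For every sufficiently small $\eps>0$ there are $\psi^\pm\in Y^{m+1}_\eps(\Sigma)\cap C^1([0,\eps];C^2(\Sigma))$, vanishing on $\partial\Sigma$, such that
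\begin{equation}\label{eq:twopoint}
\psi^\pm(\cdot,0)=\Psi_0^\pm\ \text{ in }\Omega,\qquad\psi^\pm(\cdot,\eps)=\Psi_1^\pm\ \text{ in }\Omega',
\end{equation}
and such that $\bz^\pm:=c^\pm\be_1+\nabla^\perp\psi^\pm$ satisfy
\begin{equation}\label{eq:free}
\partial_t\bz^\pm+(\bz^\mp\cdot\nabla)\bz^\pm+\nabla p=\mathbf 0\quad\text{in }\Sigma\times[0,\eps].
\end{equation}
The pressure $p$ is the same for both signs, and $p$ and $\nabla p$ are continuous.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:Els} and~\ref{thm:MHD}]
\emph{Equal fluxes and short times.} Let $\bv_0^\pm,\bv_1^\pm\in\Cs$ satisfy $\mean{\bv_0^\pm}=\mean{\bv_1^\pm}=:c^\pm$. Let $\Psi_0^\pm$ be the stream functions that Lemma~\ref{lem:ext} assigns to $\bv_0^\pm$, and let $\Psi_1^\pm$ be those of $\bv_1^\pm$, translated by $5L\be_1$. For small $\eps$, take $\bz^\pm$ and $p$ from Proposition~\ref{prop}. Choose $h\in C^\infty([0,\eps])$ with $h(0)=h'(0)=h'(\eps)=0$ and $h(\eps)=5L$, and set
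\begin{align*}
\tilde\bz^\pm(\bx,t)&:=\bz^\pm(\bx+h(t)\be_1,t)-h'(t)\be_1,\\
\tilde p(\bx,t)&:=p(\bx+h(t)\be_1,t)+h''(t)\,x_1.
\end{align*}
These functions again solve \eqref{eq:free}. Indeed, the time derivative gains the terms $h'\partial_1\bz^\pm-h''\be_1$, the convection term gains $-h'\partial_1\bz^\pm$, and the pressure gradient gains $h''\be_1$. The fields $\tilde\bz^\pm$ are divergence-free and tangent to $\partial\Sigma$. By \eqref{eq:twopoint}, their restrictions to $\overline\Omega$ pass from $\bv_0^\pm$ to $\bv_1^\pm$ in time $\eps$, with $p^+=p^-=\tilde p$.

\emph{The general case.} Fix a smooth $\lambda$ with $\lambda=0$ on $[0,T/3]$ and $\lambda=1$ on $[2T/3,T]$, and let $\eps<T/3$ be small. By the first part, we can go from $\bz_0^\pm$ to $\mean{\bz_0^\pm}\be_1$ during $[0,\eps]$, and from $\mean{\bz_T^\pm}\be_1$ to $\bz_T^\pm$ during $[T-\eps,T]$. In between we use the uniform solution
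\[
\bz^\pm=\big((1-\lambda)\mean{\bz_0^\pm}+\lambda\mean{\bz_T^\pm}\big)\be_1,\qquad p^\pm=\big(\mean{\bz_0^\pm}-\mean{\bz_T^\pm}\big)\lambda'\,x_1.
\]
The glued fields lie in $Y^m_T(\overline\Omega)$ and are piecewise $C^1$ in time. They satisfy \eqref{eq:Els} pointwise for $t\neq\eps,T-\eps$, and hence in the sense of distributions. This proves Theorem~\ref{thm:Els}.

Returning to the variables $\bu$ and $\bH$ gives a solution of \eqref{eq:MHD} in which $q=(p^+-p^-)/(2\sqrt\mu)$ has the form \eqref{eq:qformula}. In the induction equation, all terms other than $\partial_t\bH$ are continuous on $\overline\Omega\times[0,T]$. So $\bH$ is $C^1$, and that equation holds on the whole closed set. Its normal component on $\Gamma_0$ is the second line of \eqref{eq:q}, and the other two lines are clear from \eqref{eq:qformula}. This proves Theorem~\ref{thm:MHD}.
\end{proof}

\section{Proof of the result in the periodic channel}\label{sec:prop}

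We now prove Proposition~\ref{prop}. If $\bz=c\,\be_1+\nabla^\perp\psi$, then $\curl\bz=-\Delta\psi$, and therefore
\begin{equation}\label{eq:curl}
\curl\big(\partial_t\bz+(\bb\cdot\nabla)\bz\big)=Q(\bb,\bz)-(\partial_t+\bb\cdot\nabla)\Delta\psi,
\end{equation}
where $Q(\bb,\bz):=\partial_1\bb\cdot\nabla z_2-\partial_2\bb\cdot\nabla z_1$. We first solve the curl of \eqref{eq:free} together with \eqref{eq:twopoint}, and then recover the pressure.

\subsection{Definition of the fixed point set}

For a radius $R\geq1+|c^+|+|c^-|$ to be chosen below, let
\[
B_R:=\big\{(\psi^+,\psi^-)\in C^0(\Sigma\times[0,\eps])^2\bigm|\psi^\pm(\cdot,t)\in E,\ \|\psi^\pm(\cdot,t)\|_E\leq R\text{ for all }t\big\},
\]
equipped with the supremum norm. This set is nonempty and convex. By (F3), it is closed and contained in $Y^{m+1}_\eps(\Sigma)^2$.

\subsection{Construction of the fixed point map}

We assign to $(\bar\psi^+,\bar\psi^-)\in B_R$ a pair $F(\bar\psi^+,\bar\psi^-)=(\psi^+,\psi^-)$. The two components are built separately, so we fix a sign and omit it from $\psi^\pm$, $\Psi_0^\pm$ and $\Psi_1^\pm$.

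\begin{step}[Freezing the coefficients]
Put $\bar\bz^\pm:=c^\pm\be_1+\nabla^\perp\bar\psi^\pm$, $\bb:=\bar\bz^\mp$ and $g:=Q(\bar\bz^\mp,\bar\bz^\pm)$. Then $\bb\in Y^m_\eps(\Sigma)$ is tangent to $\partial\Sigma$, $g\in Y^{m-1}_\eps(\Sigma)$, and
\begin{equation}\label{eq:bg}
\|\bb(\cdot,t)\|_{m,\alpha}\leq CR,\qquad\|g(\cdot,t)\|_{m-1,\alpha}\leq CR^2.
\end{equation}
In particular $\delta\leq C\eps R$, so \eqref{eq:delta} holds when $\eps R$ is small. Define bounded operators $S$ and $A$ on $E$ by
\[
S\phi:=\Delta^{-1}\big[(\Delta\phi)\circ\bX_{\eps,0}\big],\qquad A\phi:=S\phi-\chi_1S(\chi_0\phi).
\]
By \eqref{eq:duhamel}, adding $\phi$ to $\psi_{\rm in}$ adds $S\phi$ to the solution at time $\eps$.
\end{step}

\begin{lemma}\label{lem:key}
There is $\delta_0\in(0,1]$, depending only on $m,\alpha,L,W$ and $\chi_0$, such that $A$ is invertible with $\|A^{-1}\|\leq C$ whenever $\delta\leq\delta_0$.
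\end{lemma}

The lemma is proved after the construction. From now on, $\eps R$ is so small that $\delta\leq\delta_0$ for all elements of $B_R$.

\begin{step}[Choosing the initial state]
Let $\eta\in E$ be the value of \eqref{eq:duhamel} at $t=\eps$ when $\psi_{\rm in}=\Psi_0$. Put
\begin{equation}\label{eq:control}
\phi:=A^{-1}(\Psi_1-\eta),
\end{equation}
and define $\psi$ by \eqref{eq:duhamel} with $\psi_{\rm in}:=\Psi_0+(1-\chi_0)\phi$. Then $\psi(\cdot,0)=\Psi_0$ in $\Omega$. Moreover,
\[
\psi(\cdot,\eps)=\eta+S\phi-S(\chi_0\phi)=\eta+A\phi-(1-\chi_1)S(\chi_0\phi)=\Psi_1-(1-\chi_1)S(\chi_0\phi),
\]
which equals $\Psi_1$ in $\Omega'$. Hence every pair in the range of $F$ satisfies \eqref{eq:twopoint}.
\end{step}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The inverse of $S$ is obtained by replacing $\bX_{\eps,0}$ with $\bX_{0,\eps}$, so $\|S^{-1}\|\leq C$ by (F1) and Lemma~\ref{lem:flow}. By a Neumann series, it thus suffices to show that
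\begin{equation}\label{eq:small}
\|\chi_1S(\chi_0\phi)\|_E\leq C\delta\|\phi\|_E\qquad\text{for }\phi\in E\text{ and }\delta\leq\min\{1,L\}.
\end{equation}
Let $f:=\Delta(\chi_0\phi)$ and $\rho:=S(\chi_0\phi)-\chi_0\phi\in E$. Then
\[
\chi_1S(\chi_0\phi)=\chi_1\rho,\qquad\Delta\rho=f\circ\bX_{\eps,0}-f.
\]
The flow moves points by at most $\delta$. Hence (F2) and $m+1\geq3$ give
\[
\|\rho\|_\infty\leq C\delta\|\nabla f\|_\infty\leq C\delta\|\phi\|_E.
\]
Since $f=0$ for $2L\leq x_1\leq9L$ and $\delta\leq L$, the function $\rho$ is harmonic for $3L<x_1<8L$. It vanishes on both walls, so odd reflection extends it to a harmonic function in $(3L,8L)\times(-W,2W)$ that is bounded by $\|\rho\|_\infty$. Up to periods, $\chi_1$ is supported in the compact subset $[4L,7L]\times[0,W]$ of this rectangle. By the interior estimates for harmonic functions \cite[Theorem~2.10]{GT}, all derivatives of $\rho$ of order at most $m+2$ are bounded there by $C\|\rho\|_\infty$. Thus $\|\chi_1\rho\|_E\leq C\|\rho\|_\infty$, and \eqref{eq:small} follows.
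\end{proof}

\subsection{Existence of a fixed point}

By Schauder's theorem \cite[Corollary~11.2]{GT}, a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact. We check these hypotheses for $F$.

\emph{Invariance and compactness.} Let $M$ be the largest of the norms $\|\Psi_0^\pm\|_E$ and $\|\Psi_1^\pm\|_E$. Using \eqref{eq:linbound}, \eqref{eq:bg} and Lemma~\ref{lem:key}, we estimate in turn $\eta$, $\phi$ and $\psi$, and find
\begin{equation}\label{eq:bound}
\|\eta\|_E+\|\phi\|_E+\sup_t\|\psi(\cdot,t)\|_E\leq C_0(M+\eps R^2),
\end{equation}
with $C_0\geq1$ independent of $R$ and $\eps$. Fix $R:=C_0(M+1)+|c^+|+|c^-|$, and require in addition that $\eps R^2\leq1$. Then $\|\psi(\cdot,t)\|_E\leq R$ for all $t$.

Next, $\partial_t\Delta\psi=g-\bb\cdot\nabla\Delta\psi$ is continuous in $(\bx,t)$ and bounded by $CR^2$ in $C^{0,\alpha}(\Sigma)$. By (F3), it is continuous in time with values in $C^{0,\alpha/2}(\Sigma)$. So (F1) and (F2) yield
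\begin{equation}\label{eq:time}
\psi\in C^1([0,\eps];C^2(\Sigma)),\qquad\|\partial_t\psi\|_\infty\leq CR^2.
\end{equation}
Therefore $F(B_R)\subseteq B_R$. The elements of $F(B_R)$ are uniformly bounded and uniformly Lipschitz in $(\bx,t)$, so $F(B_R)$ is relatively compact.

\emph{Continuity.} Let $(\bar\psi_n^+,\bar\psi_n^-)\to(\bar\psi^+,\bar\psi^-)$ in $B_R$, and mark the associated objects with the index $n$. By (F3), $\bb_n\to\bb$ and $g_n\to g$ uniformly. By Gr\"onwall's inequality, the flows converge uniformly in $(\bx,s,t)$. It then follows from (F2) that $\eta_n\to\eta$ uniformly, and that $S_nf_n\to Sf$ uniformly whenever $f_n,f\in E$ and $f_n\to f$ in $C^2(\Sigma)$.

By \eqref{eq:bound}, the $\phi_n$ lie in a closed ball of $E$, which is compact in $C^2(\Sigma)$. Let $\phi_*\in E$ be any cluster point. Passing to the limit in $A_n\phi_n=\Psi_1-\eta_n$ gives $A\phi_*=\Psi_1-\eta$, so $\phi_*=\phi$ by \eqref{eq:control}. Hence $\phi_n\to\phi$ in $C^2(\Sigma)$. Now \eqref{eq:duhamel} and (F2) show that $\psi_n\to\psi$ uniformly on $\Sigma\times[0,\eps]$.

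Consequently, for every sufficiently small $\eps$, the map $F$ has a fixed point $(\psi^+,\psi^-)\in B_R$. It satisfies \eqref{eq:twopoint} and \eqref{eq:time}.

\subsection{Recovery of the pressure}

Let $\bz^\pm:=c^\pm\be_1+\nabla^\perp\psi^\pm$ and
\[
\bN^\pm:=\partial_t\bz^\pm+(\bz^\mp\cdot\nabla)\bz^\pm\in C^0([0,\eps];C^1(\Sigma)).
\]
At the fixed point, \eqref{eq:linear} and \eqref{eq:curl} give $\curl\bN^\pm=0$. Since $\bz^\pm$ are divergence-free,
\[
\bN^+-\bN^-=\nabla^\perp\theta,\qquad\theta:=\partial_t(\psi^+-\psi^-)+z_1^+z_2^--z_2^+z_1^-.
\]
At each time, $\theta$ belongs to $C^2(\Sigma)$, vanishes on $\partial\Sigma$, and satisfies $\Delta\theta=-\curl(\bN^+-\bN^-)=0$. By (F2) we have $\theta=0$, so $\bN^+=\bN^-$. As $\Sigma$ is convex and contains the origin, \eqref{eq:free} holds for both signs with
\[
p(\bx,t):=-\int_0^1\bN^+(s\bx,t)\cdot\bx\,ds.
\]
This completes the proof of Proposition~\ref{prop}. \qed

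\end{document}
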